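\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\winner}{\alpha^*}

\title{A Short Proof for Controlling Nearly Acyclic Knockout\\
Tournaments with Few Uncertain Matches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Simultaneous Tournament Fixing, the designer of a knockout tournament has
several predictions of the match results and seeks one seeding that makes a
chosen player win under all of them. Bla\v{z}ej, Gupta, Ramanujan and Strulo
(IPEC 2024) proved that the problem is fixed-parameter tractable in $k$, the
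number of pairs on which the predictions disagree plus the feedback arc set
number of their common part. We give a short, self-contained proof. Once
$\bigoh(k)$ exceptional players are placed, the starting positions split into
$\bigoh(k)$ zones, and only the best-ranked player of each zone matters,
whichever prediction is used. The algorithm needs only enumeration and
bipartite matching. Its dependence on $k$ is $2^{\bigoh(k\log k)}$, where the
earlier bound was doubly exponential. The same bound holds for Probabilistic
Tournament Fixing with the corresponding parameter.
\end{abstract}

\section{Introduction}

A single-elimination tournament places $n$ players on the leaves of a perfect
binary tree. At each inner node the winners of the two subtrees meet, and the
winner at the root is the champion. The placement, called a \emph{seeding}, can
decide who this is. In \textsc{Tournament Fixing} (TF), a tournament digraph
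gives the result of every possible match, and the question is whether some
seeding makes a chosen player $\winner$ the champion.

Bla\v{z}ej, Gupta, Ramanujan and Strulo~\cite{BGRS24} studied two versions of TF
in which the designer knows less. In \textsc{Simultaneous Tournament Fixing}
(STF) there are $m$ tournament digraphs, and one seeding must work for all of
them. In \textsc{Probabilistic Tournament Fixing} (PTF) the results are random,
and $\winner$ must win with at least a given probability. Their main theorem
says that STF is fixed-parameter tractable (FPT) in $k=k_1+k_2$. Here $k_1$
counts the pairs of players on which the digraphs disagree, and $k_2$ is the
feedback arc set number of the digraph formed by their common arcs. They deduce
a corresponding theorem for PTF. They also show that STF stays NP-hard when
$k_1=0$ and when $k_2=0$, so neither parameter can be dropped unless
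$\mathrm{P}=\mathrm{NP}$.

\paragraph*{Our contributions}
We give a simpler proof of their main theorem, and it solves STF in time
$2^{\bigoh(k\log k)}(mn)^{\bigoh(1)}$ (Theorem~\ref{thm:stf}). We first rank the
players so that all upsets occur within a set of $\bigoh(k)$ \emph{affected}
players. From the ranking and this set alone, we build a list of
$2^{\bigoh(k\log k)}\cdot\bigoh(n)$ seedings that contains a solution whenever
one exists. We then try each seeding on the list.

\textbf{Implications for PTF:}
Let $k$ now be the number of uncertain pairs plus the feedback arc set number of
the digraph of certain results. The same list contains a seeding of maximum
winning probability, so PTF is also solvable in $2^{\bigoh(k\log k)}$ times
polynomial time (Theorem~\ref{thm:ptf}). For both STF and PTF, the bounds
in~\cite{BGRS24} are doubly exponential in the parameter.

\textbf{Implications for TF:}
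The case $m=1$ is a short proof of the bound $2^{\bigoh(k\log k)}n^{\bigoh(1)}$
of Gupta, Roy, Saurabh and Zehavi~\cite{GRSZ18} for TF on digraphs with feedback
arc set number $k$.

\paragraph*{The idea behind the simplification}
The proof in~\cite{BGRS24} considers the paths from the affected players to the
root. It guesses the type (a coarse rank) of the winner at every node of these
paths, under each of the $m$ digraphs. It therefore has to characterize the
valid labelings, bound how often a label changes along a path, and encode the
labelings by their runs. An integer linear program, solved by Lenstra's
algorithm, then decides whether a guess can be completed.

These intermediate winners need not be known. An upset requires two affected
players, so it can happen only where two of the paths merge. Cut the tree at
these $\bigoh(k)$ nodes. Within each piece every match follows the ranking, so
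the piece just selects the best-ranked player who enters it. It thus suffices to
guess the best type seeded in each piece. This guess does not involve the
digraphs at all, and completing it is a bipartite matching problem. The
labelings, the lemmas about them and the integer program all disappear.

\subsection{Related work}

The algorithmic study of TF goes back to Vu, Altman and Shoham~\cite{VAS09}, and
Aziz et al.~\cite{Aziz18} proved the problem NP-hard. Ramanujan and
Szeider~\cite{RS17} showed that it is FPT in the feedback arc set number, by
guessing a template of the solution and completing it with an integer program.
Gupta et al.~\cite{GRSZ18} replaced the integer program with a greedy algorithm.
Zehavi~\cite{Zehavi23} extended tractability to the feedback vertex set number,
and Liu et al.~\cite{LPWX26} treat parameters local to the chosen player. These
parameterized algorithms all concern a single digraph.

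Several of our ingredients are borrowed. Affected players, types and the plan of
guessing a small description and completing it come from~\cite{RS17}. Our marked
nodes form the \emph{blueprint subtree} of~\cite{BGRS24}, which is also
enumerated there through the heights at which its paths merge. Viewing a PTF
instance through its deterministic completions is likewise from~\cite{BGRS24}.
The step that we believe to be new is Lemma~\ref{lem:sketch}: one minimum per
zone determines the type of the champion for all the digraphs at once.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$. The set of players is $N$, with $|N|=n=2^h$ and
$h\ge1$. Let $T$ be the perfect binary tree with $n$ leaves, in which every inner
node has a left and a right child. Leaves have height $0$. A node is \emph{below}
$v$ if it lies in the subtree rooted at $v$, which includes $v$ itself. A
\emph{seeding} is a bijection $\gamma$ from the leaves of $T$ to $N$.

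A \emph{tournament digraph} $D$ on $N$ has exactly one arc between any two
players, and the arc $uv$ means that $u$ beats $v$. Given $\gamma$ and $D$, the
\emph{winner} at a leaf $x$ is $\gamma(x)$. The winner at an inner node is
whichever of the winners at its two children beats the other. The winner at the
root is the \emph{champion} of $\gamma$ in $D$.

The \emph{feedback arc set (FAS) number} of a digraph is the least number of arcs
whose reversal makes it acyclic. Equivalently, it is the least number of back
arcs over all linear orders $\prec$ of the vertices, where $uv$ is a \emph{back
arc} if $v\prec u$.

For every integer $a\ge1$ we have $h/a\le 2^{h/a}$, and hence
\begin{equation}\label{eq:log}
  h^a\le a^a n .
\end{equation}
The only result we use as a black box is that a perfect matching in a bipartite
graph can be found in polynomial time if one exists~\cite{HK73}.

\section{The Algorithm for STF and its Analysis}

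The problem of this section is the following.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textsc{Simultaneous Tournament Fixing} (STF)\\
\textbf{Input:} Tournament digraphs $D_1,\dots,D_m$ on $N$, and $\winner\in N$.\\
\textbf{Question:} Is there a seeding whose champion is $\winner$ in each of
$D_1,\dots,D_m$?
\end{minipage}}
\end{center}

As in~\cite{BGRS24}, the \emph{shared digraph} consists of the arcs present in
every $D_i$. The pairs of players that it leaves unjoined are called
\emph{private arcs}.

\begin{theorem}\label{thm:stf}
Let $k$ be the FAS number of the shared digraph plus the number of private arcs.
Then STF can be solved in time $2^{\bigoh(k\log k)}(mn)^{\bigoh(1)}$. In
particular, STF is FPT parameterized by these two numbers together.
\end{theorem}

\paragraph*{Affected players and types.}
Let $\prec$ be a linear order on $N$ and let $A\subseteq N$. A tournament digraph
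\emph{respects} $(\prec,A)$ if each of its back arcs has both ends in $A$. We
obtain $\prec$ and $A$ by the standard branching on triangles (see, for example,
\cite{RamanS06}).

\begin{lemma}\label{lem:order}
In time $3^k(mn)^{\bigoh(1)}$ one can find a linear order $\prec$ and a set $A$
with $\winner\in A$ and $|A|\le 4k+1$ such that every $D_i$ respects $(\prec,A)$.
\end{lemma}

\begin{proof}
An optimal order for the shared digraph has at most $k$ back arcs in $D_1$, so at
most $k$ reversals make $D_1$ acyclic. A tournament digraph without a directed
triangle is acyclic, and in any directed triangle one of the three arcs must be
reversed. Branch on these three choices, with depth limits $0,1,2,\dots$ in turn.
After $\bigoh(3^k)$ branching steps this finds an acyclic tournament digraph that
differs from $D_1$ on at most $k$ pairs. Let $\prec$ be its topological order.
Let $A$ consist of $\winner$, the players in these pairs, and the ends of the
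private arcs. A back arc of any $D_i$ is either private or a back arc of $D_1$,
so both its ends lie in $A$.
\end{proof}

Fix $\prec$ and $A$, put $a=|A|$, and call the players in $A$ \emph{affected}.
Cut the order immediately before and after every affected player, and number the
resulting nonempty intervals $1,\dots,t$ in order. Then $t\le 2a+1$. The
\emph{type} of a player is the number of its interval. Types do not decrease
along $\prec$, and an affected player is the only player of its type. These two
facts give the following.

\begin{observation}\label{obs:match}
Let $D$ respect $(\prec,A)$ and consider a match in $D$. Unless both players are
affected, the type of the winner is the minimum of their two types. In all cases,
$D$ and the two types determine the type of the winner.
\end{observation}

\paragraph*{Zones and sketches.}
Let $X$ be a set of $a$ leaves, to be occupied by the affected players. A node of
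$T$ is \emph{marked} if some leaf of $X$ is below it. A \emph{fork} is a node with
two marked children. Deleting the edges from every fork to its two children
splits $T$ into rooted subtrees, which we call \emph{pieces}.

\begin{definition}\label{def:sketch}
The \emph{zones} of $X$ partition the leaves of $T$ as follows. Each leaf of $X$
is a zone by itself, and two leaves outside $X$ share a zone exactly when they
lie in the same piece.

A \emph{sketch} is a pair $(X,f)$, where $X$ is a set of $a$ leaves and $f$ maps
the zones of $X$ to $[t]$. A seeding $\gamma$ \emph{has} this sketch if
$X=\gamma^{-1}(A)$ and, for every zone $Z$, the minimum type of a player in
$\gamma(Z)$ is $f(Z)$.
\end{definition}

The marked nodes form a tree with $a$ leaves in which every node has at most two
children. So there are $a-1$ forks, $2a-1$ pieces and fewer than $3a$ zones. For
example, let the leaves be $1,\dots,16$ from left to right and let
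$X=\{1,5,7\}$. The forks are the roots of the subtrees on $\{5,\dots,8\}$ and
$\{1,\dots,8\}$. The zones are $\{1\}$, $\{2,3,4\}$, $\{5\}$, $\{6\}$, $\{7\}$,
$\{8\}$ and $\{9,\dots,16\}$.

\begin{lemma}\label{lem:sketch}
If $D$ respects $(\prec,A)$, then any two seedings with the same sketch have
champions of the same type in $D$.
\end{lemma}

\begin{proof}
Take a seeding with sketch $(X,f)$ and label each node with the type of its
winner. We show, by induction from the bottom of $T$, that the label at the root
of each piece depends only on $D$, $X$ and $f$. This suffices, since the root of
$T$ is the root of a piece.

The bottom nodes of a piece $S$ are leaves of $T$ or forks. Every other node $v$
of $S$ has both its children in $S$, and at least one of them is unmarked. The
winner at an unmarked node is not affected. By Observation~\ref{obs:match}, the
label of $v$ is therefore the minimum of the labels of its children. Hence the
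label at the root of $S$ is the minimum label of a bottom node of $S$.

The leaves of $T$ in $S$ form a union of zones, so $f$ gives their contribution
to this minimum. The two children of a fork in $S$ are roots of lower pieces.
Their labels are determined by induction, and they determine the label of the
fork by Observation~\ref{obs:match}.
\end{proof}

Thus we need only one seeding per sketch, and such a seeding is easy to find.

\begin{lemma}\label{lem:matching}
Given a sketch $(X,f)$, one can in polynomial time find a seeding that has this
sketch, or decide that there is none.
\end{lemma}

\begin{proof}
Build a bipartite graph between leaves and players. In each zone $Z$, choose one
leaf and join it to the players of type exactly $f(Z)$. Join the other leaves of
$Z$ to the players of type at least $f(Z)$. Look for a perfect matching, and
return it if, viewed as a seeding, it has sketch $(X,f)$. Otherwise report that
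there is no such seeding.

Suppose that some seeding $\gamma$ has sketch $(X,f)$. Within each zone, swap a
player of minimum type onto the chosen leaf. The result is a perfect matching, so
one exists. Moreover, every perfect matching $\gamma'$ has sketch $(X,f)$.
Indeed, its minimum type in each zone $Z$ is $f(Z)$ by construction. For $x\in X$
the set $\{x\}$ is a zone, so $\gamma'(x)$ has the type of the affected player
$\gamma(x)$ and must be that player. Hence $\gamma'^{-1}(A)=X$.
\end{proof}

It remains to limit the choices of $X$, which we do by symmetry. Call $X$
\emph{left-aligned} if the left child of every marked inner node is marked.

\begin{lemma}\label{lem:count}
There are at most $h^{a-1}$ left-aligned sets of $a$ leaves, and they can be
listed in time $h^{a-1}n^{\bigoh(1)}$.
\end{lemma}

\begin{proof}
Let $X$ be left-aligned, with leaves $x_1,\dots,x_a$ from left to right. The
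leftmost leaf below any marked node belongs to $X$. So $x_1$ is the leftmost leaf
of $T$. Likewise, if $v$ is the lowest common ancestor of $x_j$ and $x_{j+1}$,
then $x_{j+1}$ is the leftmost leaf below the right child of $v$. Hence $x_{j+1}$
is determined by $x_j$ and the height of $v$, which lies in $[h]$. To list the
sets, try all sequences of $a-1$ heights and keep those that yield a left-aligned
set of $a$ leaves.
\end{proof}

\paragraph*{The list of seedings.}
Apply Lemma~\ref{lem:matching} to every sketch $(X,f)$ with $X$ left-aligned, and
let $\Gamma$ be the list of seedings found.

\begin{lemma}\label{lem:list}
The list $\Gamma$ has at most $(2a+1)^{4a}n$ members and can be computed in time
$(2a+1)^{4a}n^{\bigoh(1)}$. For every seeding $\gamma$ there is a
$\gamma'\in\Gamma$ such that, in every tournament digraph respecting $(\prec,A)$,
the player $\winner$ is the champion of $\gamma'$ if and only if it is the
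champion of $\gamma$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count} and~\eqref{eq:log}, the number of sketches tried is at
most $h^{a-1}t^{3a}\le(2a+1)^{4a}n$. This gives both bounds.

Exchanging the two subtrees of a node, together with their players, does not
change who plays whom. Given $\gamma$, work from the root downwards and make this
exchange wherever only the right subtree contains affected players. We may thus
assume that $\gamma^{-1}(A)$ is left-aligned. Then $\Gamma$ contains a seeding
$\gamma'$ with the same sketch as $\gamma$. By Lemma~\ref{lem:sketch}, their
champions have the same type in every tournament digraph respecting $(\prec,A)$.
Finally, $\winner$ is the only player of its type.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stf}]
Compute $(\prec,A)$ by Lemma~\ref{lem:order}, and then compute $\Gamma$. Play out
each seeding of $\Gamma$ in each $D_i$, and accept if some seeding has champion
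$\winner$ in all of them. An accepted seeding is a solution. Conversely, if a
solution exists, then $\Gamma$ contains one by Lemma~\ref{lem:list}. Since
$a\le4k+1$, the total time is $2^{\bigoh(k\log k)}(mn)^{\bigoh(1)}$.
\end{proof}

\section{Application to PTF}

An instance $I$ of PTF consists of the players $N$, a player $\winner$, a
rational target $p^*$, and rational probabilities $P_{u,v}=1-P_{v,u}$ for all
distinct $u,v\in N$. When $u$ and $v$ meet, $u$ wins with probability $P_{u,v}$,
independently of the other matches. The question is whether some seeding makes
$\winner$ the champion with probability at least $p^*$.
Following~\cite{BGRS24}, the \emph{certainty digraph} has the arcs $uv$ with
$P_{u,v}=1$, and the \emph{degree of uncertainty} is the number of unordered
pairs with $0<P_{u,v}<1$.

\begin{theorem}\label{thm:ptf}
Let $k$ be the FAS number of the certainty digraph plus the degree of
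uncertainty. A seeding that maximizes the probability that $\winner$ is the
champion can be found in time $2^{\bigoh(k\log k)}|I|^{\bigoh(1)}$. In
particular, PTF is FPT parameterized by these two numbers together.
\end{theorem}

\begin{proof}
Let $D_1,\dots,D_m$ be all the tournament digraphs on $N$ that contain the
certainty digraph, so $m\le2^k$. Their shared digraph is the certainty digraph,
and their private arcs are the uncertain pairs. They therefore form an STF
instance with parameter $k$. Compute its list $\Gamma$.

No two players meet twice, so we may draw the results of all pairs in advance.
This yields $D_i$ with probability $p_i=\prod_{uv\in E(D_i)}P_{u,v}$. The winning
probability of $\winner$ under a seeding is the sum of $p_i$ over those $i$ for
which $\winner$ is the champion in $D_i$. By Lemma~\ref{lem:list}, every seeding
has the same winning probability as some member of $\Gamma$. So it suffices to
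evaluate the sum for each member and return a best one.
\end{proof}

\section{Concluding remarks and future work}

The list $\Gamma$ depends only on the order and the set of affected players. It
serves for every way of deciding the matches inside that set, which is why
several digraphs, or a probability distribution over them, need no further
argument.

The proof does require every unaffected player to follow the order against all
opponents, including the affected ones. A small feedback vertex set does not
guarantee this. Our argument therefore does not settle the question, raised
in~\cite{BGRS24}, of extending Zehavi's theorem~\cite{Zehavi23} to the
probabilistic setting. It would also be interesting to know whether the
dependence on $k$ in Theorem~\ref{thm:stf} can be lowered to $2^{\bigoh(k)}$.

\end{document}
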